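\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\HH}{\mathcal{H}_2}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Convex Decentralized $\HH$ Control\\ Without Quadratic Invariance:\\ Strings, Layered Lattices and Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vehicle platoons and other large networks, each agent often has to act on its own measurements alone. This information structure is not quadratically invariant (QI), and existing convex methods in general give only bounds on the optimal cost. We show that the problem itself can be convex, without any weak coupling assumption. We consider identical linear agents, linear time-invariant controllers, and an $\HH$ cost with $\HH$ constraints. The agents must satisfy an inequality that we call quadratic dominance. It holds for every agent with one actuator, with one sensor, or whose disturbances enter in the same way as its coupling. For identical controllers, scalar coupling and a convex stability region, we give a necessary and sufficient condition on the network for the design to be convex for all such agents. Infinite directed strings and layered lattices satisfy it. For Gaussian random networks, under regularity and strict feasibility assumptions, the optimum over all decentralized linear time-invariant controllers converges to the value of one convex program, even though these controllers may differ and depend on the network. Finally, we obtain an exact convex formulation for the design of a common predecessor-following controller for platoons of every length.
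\end{abstract}

\section{Introduction}

Platoons, formations and many other large-scale systems consist of copies of one subsystem. Each copy disturbs some of the others, and its controller sees only local sensors. The action of one controller thus reaches the sensors of another, which does not know the data behind that action.

Since the work of \cite{Wit}, this situation has been the standard source of difficulty in distributed control. The set of closed-loop maps achieved by structured linear controllers is convex under \emph{quadratic invariance} (QI) \cite{RL}; see \cite{BV} for spatially invariant systems. Under mild invertibility assumptions QI is also necessary \cite{LL}. It requires information to travel at least as far and as fast as the effect of the inputs, which excludes the networks just described.

The usual remedy is to change the problem. One may pass to a QI subset or superset of the information structure \cite{RM}, constrain closed-loop maps in place of the controller \cite{WMD,JB}, or add communication \cite{Sab}. Furieri and Kamgarpour \cite{FK} introduced a general family of convex restrictions, later developed into sparsity invariance \cite{SI}. They applied it to a predecessor-following platoon, observed that no exact convex representation of that problem was available, and bracketed its optimal cost between two bounds. Exact results outside QI are known for special models, such as positive systems \cite{TL} and single integrators with symmetric static gains \cite{LFJ}; see also the uniquely stationary problems of \cite{FK2}.

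We keep the controllers decentralized and accept that the set of closed-loop maps is not convex. We ask instead whether their \emph{norms} are convex functions of the Youla parameter of a single agent. Expressions for such norms are known from analysis. The limiting variance along a platoon was computed in \cite{Var}, the response of random networks was studied in \cite{AFM}, and related quotients occur in control over fading channels \cite{Eli}. A centralized control problem with random interactions was treated in \cite{Urb}. To our knowledge, the convexity that we prove has not been observed before.

We make three contributions. First, we introduce a property of the agent, \emph{quadratic dominance} (QD), which every single-actuator or single-sensor agent has. Among networks with scalar coupling and a convex stability region, we characterize those on which the design of identical controllers is convex for all QD agents. On each of the others, some single-input single-output agent has a disconnected feasible set, so that no continuous change of variables helps. Second, we remove the restriction to identical controllers on large Gaussian networks. For regular QD agents and strictly feasible constraints, one convex program gives the limit of the optimal cost over all decentralized linear time-invariant controllers. Last, we show that the same program describes exactly the identical predecessor-following controllers that meet given bounds in platoons of every length. In an example solved in closed form, the optimal controller is irrational and the QI lower bound is off by an arbitrarily large factor.

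Our setting differs from that of \cite{FK}. The horizon is infinite, the controllers are time-invariant, and the cost is a variance. Hard constraints are robust to disturbances of bounded total energy; disturbances confined to a polytope are not covered.

Section~\ref{se:setup} states the problem, and Section~\ref{se:approach} characterizes its convexity. Section~\ref{se:random} treats random networks and Section~\ref{se:platoon} treats platoons.

\emph{Notation:} Transfer matrices are power series with real coefficients in the unit delay $\zeta$, and $[X]_t$ is the coefficient of $\zeta^t$ in $X$. The space $\HH$ consists of the series with square summable coefficients, and $\RH$ of the rational ones without poles in $|\zeta|\le1$. We write $\oint f$ for the mean of $f$ over the unit circle; ``a.e.'' refers to this circle. For matrices, $\langle X,Y\rangle=\tr X^*Y$, $\|X\|$ is the Frobenius norm and $\|X\|_\op$ is the operator norm. Recall that $\|X\otimes Y\|=\|X\|\|Y\|$.

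\section{Problem Formulation}
\label{se:setup}

Every agent is a copy of the discrete time system
\begin{equation}
\label{eq:agent}
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+Ev_k+Dw_k\,, &\quad y_k&=Cx_k+Fv_k+Hw_k\,,\\
z^l_k&=U_lx_k+V_lu_k+R_lv_k+G_lw_k\,, & s_k&=Mx_k\,,
\end{aligned}
\end{equation}
with $(A,B)$ stabilizable and $(C,A)$ detectable. Here $w$ is a disturbance and $z^0,\dots,z^\ell$ are performance outputs. The agent emits the signal $s$ and receives the signal $v$. With subscripts now labelling agents, the network and the controllers are
\begin{equation}
\label{eq:network}
v_i=\sum_jW_{ij}s_j\,,\qquad u_i=K_i\,y_i\,,
\end{equation}
where $W$ is a real matrix and each $K_i$ is a transfer matrix.

Let $J_{l,i}$ be the squared $\HH$ norm of the map from all disturbances to the output $z^l$ of agent $i$. It is the stationary variance of this output under unit white noise. If $z^l$ is scalar, the Cauchy--Schwarz inequality shows that it is also the supremum of $|z^l_k|^2$ over all times and all disturbances of total energy at most one, starting from rest. A bound $J_{l,i}\le c_l$ is therefore a robust state and input constraint.

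Consider first one agent with its controller, and treat $v$ as an external input. By the Youla parametrization, recalled in the Appendix,
\begin{equation}
\label{eq:youla}
\begin{bmatrix}z^l\\ s\end{bmatrix}=\begin{bmatrix}Z_l&S_l\\ N&T\end{bmatrix}\begin{bmatrix}w\\ v\end{bmatrix},\qquad
\begin{bmatrix}Z_l&S_l\\ N&T\end{bmatrix}=\begin{bmatrix}Z_l^\circ&S_l^\circ\\ N^\circ&T^\circ\end{bmatrix}+\begin{bmatrix}a_l\\ \alpha\end{bmatrix}Q\begin{bmatrix}b&\beta\end{bmatrix}.
\end{equation}
All terms on the right other than $Q$ are fixed elements of $\RH$. The rational controllers that stabilize the isolated agent correspond to $Q\in\RH$. Since $s=Mx$, the series $N$, $T$ and $\alpha$ vanish at $\zeta=0$.

Until Section~\ref{se:random}, the signals $v_i$ and $s_i$ are scalar, the set of agents is finite or countable, and $W$ is bounded on square summable sequences. Performance is measured at a fixed agent $o$, whose row $e_o^\tp W$ is nonzero and has $W_{oo}=0$. In a translation invariant network the choice of $o$ is immaterial. The \emph{stability region} $\Omega$ is the connected component of $0$ in the set of $t\in\mathbb C$ for which $I-tW$ is invertible. On $\Omega$ we define
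\[
g(t)=e_o^\tp W(I-tW)^{-1}\,,\qquad \psi(t)=g(t)e_o\,,\qquad h(t)=\|g(t)\|^{-2}\,.
\]

Let all agents use the same $Q\in\RH$. We call $Q$ \emph{admissible} if $T(\zeta)\in\Omega$ for all $|\zeta|\le1$. Because $T(0)=0$, this says that $I-T(\zeta)W$ is invertible on the closed disc, that is, the interconnection is stable. The map from the disturbances to the output $z^l$ of agent $o$ is then $e_o^\tp\otimes Z_l+g(T)\otimes S_lN$. Hence
\begin{equation}
\label{eq:cost}
J_{l,o}(Q)=\oint\Big(\|Z_l\|^2+2\re\big(\psi(T)\langle Z_l,S_lN\rangle\big)+\frac{\|S_l\|^2\|N\|^2}{h(T)}\Big)\,,
\end{equation}
and the design problem reads
\[
\boxed{\begin{aligned}
&\textbf{Problem 1}\\
&\min_{Q}\quad J_{0,o}(Q)\\
&~\text{s.t.}\quad Q\text{ is admissible}\,,\qquad J_{l,o}(Q)\le c_l\,,\quad l=1,\dots,\ell\,.
\end{aligned}}
\]

On the infinite string $v_i=s_{i-1}$, $i\in\mathbb Z$, the region $\Omega$ is the unit disc, $\psi=0$ and $h(t)=1-|t|^2$. The resulting functional makes sense for vector signals $v$ and $s$ as well:
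\begin{equation}
\label{eq:J}
J_l(Q)=\oint\Big(\|Z_l\|^2+\frac{\|S_l\|^2\|N\|^2}{1-\|T\|^2}\Big)\,.
\end{equation}
It defines a problem that involves only one agent:
\[
\boxed{\begin{aligned}
&\textbf{Problem 2}\\
&\min_{Q\in\HH}\quad J_0(Q)\\
&~~\text{s.t.}\quad \|T\|<1\text{ a.e.}\,,\qquad J_l(Q)\le c_l\,,\quad l=1,\dots,\ell\,.
\end{aligned}}
\]
We denote its infimum by $J^\star$, with $J^\star=\infty$ if it is infeasible. The numerator in \eqref{eq:J} is a quartic function of $Q$ and is in general not convex.

\section{Solution Approach}
\label{se:approach}

Perturb $Q$ in a direction $\Delta$. Across a link, the second order effect is the product of $a_l\Delta\beta$ and $\alpha\Delta b$, the local form of the term $KGK$ in the definition of QI. For decentralized controllers and a scalar link, QI holds only if $\alpha=0$ or $\beta=0$, so that the product vanishes. We allow it to be nonzero. The idea is to absorb it into two sources of positive curvature: the local cost $\|Z_l\|^2$, and the amplification $1/h(T)$ of the network.

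\begin{definition}[Quadratic Dominance (QD)]
The agent is QD if, for every $l$, at every point of the unit circle and for every complex matrix $\Delta$,
\begin{equation}
\label{eq:QD}
\|a_l\Delta\beta\|\;\|\alpha\Delta b\|\;\le\;\|a_l\Delta b\|\;\|\alpha\Delta\beta\|\,.
\end{equation}
\end{definition}

Scaling $\alpha$ or $\beta$ does not affect \eqref{eq:QD}, so it is not a weak coupling condition.

\begin{proposition}
\label{pr:QD}
The agent is QD, whatever its order and its performance outputs, if $u$ is scalar, or $y$ is scalar, or for some $\lambda\ge0$
\begin{equation}
\label{eq:matched}
\begin{bmatrix}E\\F\end{bmatrix}\begin{bmatrix}E\\F\end{bmatrix}^\tp=\lambda\begin{bmatrix}D\\H\end{bmatrix}\begin{bmatrix}D\\H\end{bmatrix}^\tp.
\end{equation}
\end{proposition}
\begin{proof}
In the first two cases $\Delta=pq^*$ for vectors $p,q$, and both sides of \eqref{eq:QD} equal $\|a_lp\|\|\alpha p\|\|q^*b\|\|q^*\beta\|$. In the third case \eqref{eq:factors} gives $\beta\beta^*=\lambda bb^*$, and both sides equal $\sqrt\lambda\,\|a_l\Delta b\|\|\alpha\Delta b\|$.
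\end{proof}

Our first main result identifies the networks that supply enough curvature.

\begin{theorem}
\label{th:char}
Consider a network with scalar coupling and identical controllers as in Section~\ref{se:setup}. If $\Omega$ is convex, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\psi\equiv0$, and $h(t)+|t|^2$ is concave on $\Omega$.
\item[(ii)] For every QD agent, the admissible $Q$ form a convex set on which every $J_{l,o}$ is convex. In particular, Problem~1 is a convex program.
\item[(iii)] For every agent with scalar $u$ and $y$, with any number of constraints and any bounds $c_l$, the feasible set of Problem~1 is connected in the $\mathcal H_\infty$ norm.
\end{enumerate}
If $\psi\not\equiv0$, then (iii) fails whether or not $\Omega$ is convex.
\end{theorem}

The condition $\psi\equiv0$ means that $(W^k)_{oo}=0$ for all $k\ge1$. A disconnected set is not a continuous image of a convex set, so the failure of (i) cannot be repaired by another parametrization. We need two lemmas. The first allows vector coupling signals and, with $h=1-\|T\|^2$, also shows that \emph{Problem~2 is convex for every QD agent}.

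\begin{lemma}
\label{le:convex}
Let $h>0$ be a $C^2$ function on a convex open set of complex matrices, with $h+\|\cdot\|^2$ concave. Let $Z,S,N,T$ be affine functions of a real variable, with $T$ in the domain of $h$, whose derivatives satisfy $\|\dot S\|\|\dot N\|\le\|\dot Z\|\|\dot T\|$. Then $f=\|Z\|^2+\|S\|^2\|N\|^2/h(T)$ is convex.
\end{lemma}
\begin{proof}
Put $X=S\otimes N$ and write $h$ for $h(T)$. Differentiating twice gives
\begin{equation}
\label{eq:second}
\ddot f=2\|\dot Z\|^2+\frac2h\Big\|\dot X-\frac{\dot h}{h}X\Big\|^2+\frac2h\re\langle X,\ddot X\rangle-\frac{\ddot h}{h^2}\|X\|^2\,.
\end{equation}
Since $\ddot X=2\dot S\otimes\dot N$, we have $\|\ddot X\|\le2\|\dot Z\|\|\dot T\|$. Concavity gives $-\ddot h\ge2\|\dot T\|^2$. Dropping the second term of \eqref{eq:second}, we obtain
\[
\ddot f\ge2\Big(\|\dot Z\|-\frac{\|\dot T\|\|X\|}{h}\Big)^2\ge0\,.\qedhere
\]
\end{proof}

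For the converse we use \emph{test functions} on $\Omega$ with complex coefficients $\xi,p_0,p_1,q_0,q_1$:
\begin{equation}
\label{eq:test}
f(t)=\big\|(\xi+p_1q_1t)\,e_o^\tp+(p_0+p_1t)(q_0+q_1t)\,g(t)\big\|^2\,.
\end{equation}

\begin{lemma}
\label{le:planar}
Suppose that $\psi\not\equiv0$, or that $\Omega$ is convex and $h+|t|^2$ is not concave. Then there are test functions $f_1,\dots,f_\ell$ with the same $q_0,q_1$, and numbers $\bar c_l$, such that
\[
\mathcal O=\{t\in\Omega:\ f_l(t)<\bar c_l\text{ for all }l\}
\]
has points $t_1,t_2$ in different components. If $\psi\not\equiv0$, these points can be taken arbitrarily near $0$.
\end{lemma}
\begin{proof}
Fix $p_0,p_1,q_0,q_1$ and let $\gamma(t)=p_1q_1t+(p_0+p_1t)(q_0+q_1t)\psi(t)$. Then $f=|\xi|^2+2\re(\bar\xi\gamma)+f^0$, where $f^0\ge0$ does not depend on $\xi$. Take $\xi=Ru$ with $|u|=1$. For real $\delta$, the set $\{f<R^2+2R\delta\}$ equals $\{\re(\bar u\gamma)+f^0/(2R)<\delta\}$, and it increases to $\{\re(\bar u\gamma)<\delta\}$ as $R\to\infty$. We may therefore also use finitely many inequalities $\re(\bar u\gamma)<\delta$. Replacing them by sublevel sets with large $R$ gives a smaller set that still contains $t_1$ and $t_2$.

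Suppose that $\psi\not\equiv0$. With $q_0=1$ and $q_1=0$, both $\gamma=\psi$ and $\gamma=t\psi$ are available. Since $\psi(0)=0$, on a small closed disc $\mathcal D$ about $0$ we can write $t\psi(t)=\eta(t)^k$ with $k\ge2$, where $\eta$ is holomorphic and injective and $\eta(0)=0$. In particular $\psi\ne0$ on $\partial\mathcal D$. For small $\delta>0$, the set
\[
\{|\re\psi|<\delta,\ |\im\psi|<\delta,\ \re(t\psi)>0\}
\]
misses $\partial\mathcal D$. Its part inside $\mathcal D$ is covered by the preimages under $\eta$ of the $k$ disjoint open sectors where $\re\eta^k>0$, and it meets each of them arbitrarily near $0$. This proves the claim.

Suppose now that $\psi\equiv0$. There are $t_0\in\Omega$ and $|u|=1$ such that $H(x)=h(t_0+xu)$ has $\ddot H(0)>-2$. Let $P(x)=x^2-\dot H(0)x-H(0)$. The polynomial $u^2P((t-t_0)/u)$ is monic in $t$; factor it as $(p_0+t)(q_0+t)$ and set $p_1=q_1=1$. For real $x$,
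\[
f(t_0+xu)=|\xi+t_0+xu|^2+P(x)^2/H(x)\,.
\]
By the computation in \eqref{eq:second}, the second derivative at $x=0$ is $2+0-4-\ddot H(0)<0$. Choose $\xi$ so that the first derivative vanishes. For small $\rho>0$, the points $t_{1,2}=t_0\pm\rho u$ then satisfy $f(t_j)<\bar c<f(t_0)$ for some $\bar c$. Take an open rectangle around the segment $[t_1,t_2]$, so thin that $f>\bar c$ on its cross section through $t_0$. The rectangle is defined by four inequalities in $\gamma(t)=t$. Its intersection with $\{f<\bar c\}$ has $t_1$ and $t_2$ in different components.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:char}]
Assume (i). The admissible set is convex because $T$ is affine in $Q$. The middle term of \eqref{eq:cost} vanishes, and by \eqref{eq:QD} Lemma~\ref{le:convex} applies at each frequency along each segment of admissible parameters. This proves (ii). Proposition~\ref{pr:QD} shows that (ii) implies (iii).

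It remains to disprove (iii) under the hypothesis of Lemma~\ref{le:planar}. We realize the test functions at the point $\zeta=\ii r$, with $r<1$ close to $1$.

We first construct two controllers. There is a bounded convex open set $\Omega'\subseteq\Omega$, symmetric about the real axis, that contains $0,t_1,t_2$. If $\psi\not\equiv0$ take a small disc, and otherwise intersect $\Omega$ with a large disc. The Riemann map $\chi$ from the unit disc onto $\Omega'$ with $\chi(0)=0$ and $\chi'(0)>0$ has real coefficients. Write $t_j=\chi(\rho e^{\ii\theta})$ with $\rho<1$. Among the Blaschke products $\pm\zeta$ and $\pm\zeta(\zeta-c)/(1-c\zeta)$, $-1<c<1$, there is one, say $\varphi$, with $\varphi(\ii)=e^{\ii\theta}$. The function $\chi(\rho\varphi(\zeta))$ is holomorphic near the closed disc. A Taylor polynomial $T_j$ of high degree thus has real coefficients, vanishes at $0$, maps the closed disc into $\Omega$, and has $T_j(\ii)$ in the component of $\mathcal O$ that contains $t_j$.

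Next we construct the agent. Replace each coefficient $c$ of the test functions by the real polynomial $(\im c)\zeta/r-(\re c)\zeta^2/r^2$, which vanishes at $0$ and equals $c$ at $\ii r$. Keeping the same names for these polynomials, consider the stable agent
\[
y=v+q_1w\,,\quad s=\zeta u+q_0w\,,\quad z^l=\Lambda_r\,(\zeta p_{1,l}u+p_{0,l}v+\xi_lw)\,,\quad \Lambda_r=\frac{\sqrt{1-r^4}}{1+r^2\zeta^2}\,.
\]
Here $Q=K$, and
\[
T=\zeta Q\,,\quad N=q_0+q_1T\,,\quad S_l=\Lambda_r(p_{0,l}+p_{1,l}T)\,,\quad Z_l=\Lambda_r(\xi_l+p_{1,l}q_1T)\,.
\]
For admissible $Q$, the closed-loop map to $z^l$ is $\Lambda_r$ times a function that is holomorphic near the closed disc. The squared norm of that function is subharmonic, and it equals $f_l(T(\ii r))$ at both points $\pm\ii r$. On the circle, $|\Lambda_r|^2$ is the average of the Poisson kernels of $\ii r$ and $-\ii r$. It follows that
\begin{equation}
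\label{eq:poisson}
J_{l,o}(Q)\ge f_l(T(\ii r))\quad\text{for every admissible }Q\,,
\end{equation}
and that $J_{l,o}(T_j/\zeta)\to f_l(T_j(\ii))$ as $r\to1$.

Choose $c_l$ with $\max_jf_l(T_j(\ii))<c_l<\bar c_l$. For $r$ near $1$, both $T_1/\zeta$ and $T_2/\zeta$ are feasible, and $T_1(\ii r)$ and $T_2(\ii r)$ lie in different components of $\mathcal O$. By \eqref{eq:poisson}, the continuous map $Q\mapsto T(\ii r)$ sends the whole feasible set into $\mathcal O$. The feasible set is therefore disconnected.
\end{proof}

\subsection{Networks that satisfy the condition}

Call a network \emph{layered} if each agent has an integer level and $W_{ij}\ne0$ only when the level of $i$ exceeds that of $j$ by one.

\begin{proposition}
\label{pr:layered}
If the network is layered and $WW^\tp=W^\tp W$, then $\Omega$ is a disc and (i) holds.
\end{proposition}
\begin{proof}
Multiplying the coordinates at level $k$ by $e^{\ii k\theta}$ shows that $W$ is unitarily equivalent to $e^{\ii\theta}W$. As $W$ is normal, $\Omega$ is thus the disc of radius $1/\|W\|_\op$. The rows $e_o^\tp W^k$, $k\ge0$, are supported on different levels. Hence they are orthogonal and $\psi\equiv0$. By normality, $\|e_o^\tp W^k\|^2=\mathbb E\lambda^k$, where $\lambda\ge0$ is distributed according to the spectral measure of $WW^\tp$ at $e_o$. With $x=|t|^2$ and $Y=\lambda/(1-x\lambda)\ge0$, we get $h+|t|^2=x+1/\mathbb EY$. Since $dY/dx=Y^2$, the first two derivatives in $x$ are
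\[
1-\frac{\mathbb EY^2}{(\mathbb EY)^2}\qquad\text{and}\qquad 2\,\frac{(\mathbb EY^2)^2-\mathbb EY\,\mathbb EY^3}{(\mathbb EY)^3}\,.
\]
Both are nonpositive by the Cauchy--Schwarz inequality. A concave nonincreasing function of $|t|^2$ is concave in $t$.
\end{proof}

Convolutions are normal. The proposition thus covers the string, and every translation invariant formation on $\mathbb Z^d$ in which an agent receives a weighted sum of signals from the preceding layer, with weights of any sign.

In contrast, an undirected network has $(W^2)_{oo}>0$ and fails (iii). A finite acyclic network fails as well, since then $\Omega=\mathbb C$ and a function above $|t|^2$ cannot be concave on $\mathbb C$. On a string, convexity for all QD agents appears only when all lengths are considered together.

The assumption on the agent cannot simply be dropped. On the string, take $y=(v+w_1,w_2)$, $s=\zeta u_2$ and $z^0=u-\frac52w$, with $u,w\in\mathbb R^2$ and no constraints. With $p=|Q_{11}|$ and $q=|Q_{22}|$, the integrand of \eqref{eq:J} is at least
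\[
(p-\tfrac52)^2+(q-\tfrac52)^2+p^2q^2=(pq-1)^2+(p+q-\tfrac52)^2+\tfrac{21}4\,.
\]
It equals $21/4$ only at $Q=\operatorname{diag}(2,\frac12)$ and $Q=\operatorname{diag}(\frac12,2)$. This agent, with two actuators and two sensors, has exactly two optimal controllers.

\section{Global Optimality on Large Random Networks}
\label{se:random}

Let there now be $n$ agents with $v_i\in\mathbb R^d$ and $s_i\in\mathbb R^{d'}$, and let the scalar entries of $W$ be independent Gaussians with mean $0$ and variance $1/n$. Every agent is coupled to every other, and the received signals do not vanish as $n$ grows. Define
\[
J_n^\star=\inf\Big\{\frac1n\sum_{i=1}^nJ_{0,i}\ :\ K_1,\dots,K_n\text{ stabilize the network},\ \ J_{l,i}\le c_l\text{ for all }i\text{ and }l\ge1\Big\}\,.
\]
The controllers may differ from each other and may be chosen with full knowledge of $W$. Their orders and gains are unrestricted, and they need not stabilize the isolated agents.

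We call the agent \emph{regular} if $E\ne0$, $M\ne0$, $R_0=0$, the matrix $[\,U_0\ V_0\,]$ has full column rank, and one of the following holds:
\begin{itemize}
\item $[\,D^\tp\ H^\tp\,]^\tp$ has full row rank (noisy output feedback);
\item $C=I$, $F=0$, $H=0$ and $D$ has full row rank (local state feedback).
\end{itemize}
We call Problem~2 \emph{strictly feasible} if some $Q^\circ\in\RH$ has $\max_{|\zeta|=1}\|T\|<1$ and $J_l(Q^\circ)<c_l$ for $l\ge1$.

\begin{theorem}
\label{th:random}
Let the agent be regular and QD, so that Problem~2 is convex.
\begin{enumerate}
\item[(a)] If Problem~2 is strictly feasible, then $J^\star_n\to J^\star$ almost surely. For every $\varepsilon>0$ there is a polynomial $Q$, independent of $n$ and $W$, with the following property. Almost surely, for all large $n$, using $Q$ at every agent stabilizes the network, satisfies the constraints of every agent, and costs at most $J^\star+\varepsilon$ per agent.
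\item[(b)] If $J^\star=\infty$, then $J^\star_n\to\infty$ almost surely.
\end{enumerate}
\end{theorem}

For example, consider the decentralized regulator problem for
\[
\mathbf x_{k+1}=(I\otimes A+\sigma W)\mathbf x_k+(I\otimes B)\mathbf u_k+\mathbf w_k\,,\qquad\sigma\ne0\,,
\]
with local state feedback and positive definite local weights. This agent is regular, and it is QD by \eqref{eq:matched} for any number of states and inputs.

We use three lemmas. Put $\langle X,Y\rangle_n=\langle X,Y\rangle/n$, with norm $\|\cdot\|_n$. A \emph{word} of length $k\ge0$ is a product $\mathcal W(X)=X_0WX_1\cdots WX_k$, whose factors $X_j$ are real and block diagonal with one block per agent. For deterministic factors, part (a) below is an instance of asymptotic freeness \cite{Voi}. We need it uniformly, because the controllers depend on $W$.

\begin{lemma}
\label{le:words}
Almost surely, $\|W\|_\op$ is bounded in $n$, and the following hold for words $\mathcal W(X)$, $\mathcal W(Y)$ of any fixed lengths $k,k'$ and block sizes.
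\begin{enumerate}
\item[(a)] For each $\kappa$, uniformly over all factors of operator norm at most $\kappa$,
\[
\langle\mathcal W(X),\mathcal W(Y)\rangle_n=\mathbf 1_{k=k'}\prod_{j=0}^k\langle X_j,Y_j\rangle_n+o(1)\,.
\]
\item[(b)] If each factor repeats one fixed block, then the inner product of the $i$-th block rows of the two words has the same limit, uniformly in $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two standard facts \cite{DS}. A $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2/(2\lambda^2)}$. Also, $\|W\|_\op>\sqrt d+\sqrt{d'}+\eta$ with probability at most $e^{-n\eta^2/2}$. The latter gives the bound on $\|W\|_\op$.

Fix the factors and let $\phi(W)=\langle\mathcal W(X),\mathcal W(Y)\rangle_n$. Expand $n\,\mathbb E\phi$ as a sum over pairs of directed walks on the agents, of lengths $k$ and $k'$, with common endpoints. Each term is $O(n^{-(k+k')/2})$, and it vanishes unless every block $W_{ij}$ in it occurs at least twice. A nonzero term therefore has at most $(k+k')/2$ distinct directed edges and at most $(k+k')/2+1$ vertices. Terms with fewer vertices contribute $O(n^{-1/2})$ to $\mathbb E\phi$. In the remaining terms the edges form an oriented tree. A directed walk in such a tree is determined by its endpoints, so the two walks coincide and visit distinct agents. Applying $\mathbb E\,W_{ij}PW_{ij}^\tp=(\tr P)I/n$ along the walk gives
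\[
\mathbb E\phi=\mathbf 1_{k=k'}\prod_j\langle X_j,Y_j\rangle_n+O(n^{-1/2})\,,
\]
uniformly in the factors.

Let $\Pi$ be the Frobenius projection onto the convex set $\{\|W\|_\op\le\sqrt d+\sqrt{d'}+1\}$. By the tail bound, $\Pi W=W$ for all large $n$ almost surely, and $\mathbb E\phi(\Pi W)-\mathbb E\phi(W)\to0$ uniformly. The function $\phi\circ\Pi$ is $O(n^{-1/2})$-Lipschitz in $W$, hence $O(n^{-1})$-Lipschitz in the standard Gaussian matrix $\sqrt nW$. It deviates from its mean by more than $\eta$ with probability at most $2e^{-c\eta^2n^2}$ for some $c>0$. It is also $O(1)$-Lipschitz in the factors for the operator norm, and the factors have an $\eta$-net of size $e^{O(n)}$. A union bound and the Borel--Cantelli lemma prove (a).

In (b), the inner product of the $i$-th rows has mean $\mathbb E\phi$ by symmetry between agents. After composition with $\Pi$ it is $O(1)$-Lipschitz in $W$, so the deviation probability is at most $2e^{-c\eta^2n}$. A union bound over $i$ completes the proof.
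\end{proof}

Any controller $K_i$ has a Youla parameter $Q_i$ that is a formal power series. Let bold letters denote the block diagonal matrices formed from the individual agents. The closed-loop map from all disturbances to all outputs $z^l$ is
\begin{equation}
\label{eq:Phi}
\Phi_l=\mathbf Z_l+\sum_{k\ge0}\mathbf S_lW(\mathbf TW)^k\mathbf N\,.
\end{equation}
As $\mathbf T$ has no constant term, each $[\Phi_l]_t$ is a finite sum of words. For a single series $Q$ define the finite sum
\[
j_{l,t}(Q)=\|[Z_l]_t\|^2+\sum_{k\ge0}\big\|[S_l\otimes T^{\otimes k}\otimes N]_t\big\|^2\,.
\]
Parseval's identity and monotone convergence give
\begin{equation}
\label{eq:parseval}
\sum_tj_{l,t}(Q)=\oint\Big(\|Z_l\|^2+\|S_l\|^2\|N\|^2\sum_{k\ge0}\|T\|^{2k}\Big)
\end{equation}
for every $Q\in\RH$, and for every $Q\in\HH$ for which the left side is finite.

The next lemma says that different controllers do asymptotically no better than the average of their Youla parameters. The difficulty is that a few agents may use very large gains.

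\begin{lemma}
\label{le:lower}
If the agent is regular, then $\liminf_nJ^\star_n\ge J^\star$ almost surely.
\end{lemma}
\begin{proof}
Work on the event of Lemma~\ref{le:words}. Suppose that, along a subsequence, there are feasible controllers of cost at most $c_0<\infty$. Then
\begin{equation}
\label{eq:budget}
\sum_t\|[\Phi_l]_t\|_n^2\le c_l\,,\qquad l=0,\dots,\ell\,.
\end{equation}
We show that $J^\star\le c_0$. Below, $\kappa$ denotes constants that may depend on $t$ but not on $n$ or on $\varepsilon\in(0,1)$. Given a set $\mathcal B$ of agents, a tilde indicates that $Q_i$ is replaced by $0$ for $i\in\mathcal B$. This changes any fixed sum of words by a matrix of rank at most $\kappa|\mathcal B|$.

\emph{Step 1: trimming.} We claim that for each $t$ and $\varepsilon$, and all large $n$, there is a set $\mathcal B$ with
\begin{equation}
\label{eq:trim}
|\mathcal B|\le\kappa\varepsilon n\,,\qquad\|[\tilde{\mathbf Q}]_\tau\|_n\le\kappa\,,\qquad\|[\tilde{\mathbf Q}]_\tau\|_\op\le\kappa/\sqrt\varepsilon\qquad(0\le\tau\le t)\,.
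\end{equation}
The claim is empty for $t=-1$; assume it for $t-1$. By the Appendix, there are constant matrices $a^\dagger,b^\dagger$ and $\nu\in\{0,1\}$ such that
\begin{equation}
\label{eq:inverse}
a^\dagger(Z_0-Z_0^\circ)b^\dagger=\zeta^\nu Q\,,
\end{equation}
and $\zeta^\nu$ divides $b$ and $\beta$. Since $\alpha$ and $\mathbf N$ vanish at $0$, the coefficient $[\mathbf Q]_\tau$ affects the sum over $k$ in \eqref{eq:Phi} only from order $\tau+\nu+1$ on. Hence
\[
[\mathbf Q]_t=(I\otimes a^\dagger)[\Phi_0]_{t+\nu}(I\otimes b^\dagger)+\Psi\,,
\]
where $\Psi$ is a fixed sum of words whose factors are blockwise affine in $[\mathbf Q]_0,\dots,[\mathbf Q]_{t-1}$. By Lemma~\ref{le:words}(a) and the induction hypothesis, $\|\tilde\Psi\|_n\le\kappa$ for large $n$. Together with \eqref{eq:budget}, this shows that $[\mathbf Q]_t$ is the sum of a matrix with $\|\cdot\|_n\le\kappa$ and a matrix of rank $\rho\le\kappa\varepsilon n$.

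By the Eckart--Young theorem, the squares of all but the $\rho$ largest singular values of $[\mathbf Q]_t$ sum to at most $\kappa^2n$. These singular values are those of its blocks. Add to $\mathcal B$ the agents that carry the $\rho$ largest ones. Then $\sum_{i\notin\mathcal B}\|[Q_i]_t\|^2\le\kappa^2n$. Add also the at most $\varepsilon n$ remaining agents with $\|[Q_i]_t\|>\kappa/\sqrt\varepsilon$. This proves \eqref{eq:trim}.

\emph{Step 2: averaging.} Fix $t$ and let $\bar Q$ be the average of the $\tilde Q_i$, truncated at degree $t$. Its coefficients are bounded by $\kappa$. Let $\bar\Phi_l$ be the closed-loop map when all agents use $\bar Q$. For fixed $l$ and $\tau\le t$, write $\Theta,\tilde\Theta,\bar\Theta$ for the coefficients of $\zeta^\tau$ in $\Phi_l,\tilde\Phi_l,\bar\Phi_l$. Then $\|\bar\Theta\|_\op\le\kappa$, and $\|\tilde\Theta\|_n\le\kappa$ for large $n$ by Lemma~\ref{le:words}(a). For a block diagonal $X$, the product $\langle X,I\otimes Y\rangle_n$ depends only on the average block of $X$. Since \eqref{eq:youla} is affine in $Q$, Lemma~\ref{le:words}(a) yields
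\[
\langle\tilde\Theta,\bar\Theta\rangle_n=j_{l,\tau}(\bar Q)+o(1)\,,\qquad\|\bar\Theta\|_n^2=j_{l,\tau}(\bar Q)+o(1)\,.
\]
Let $P$ be the orthogonal projection onto the kernel of $\Theta-\tilde\Theta$. Then $\Theta P=\tilde\Theta P$ and $\|I-P\|_n\le\kappa\sqrt\varepsilon$, so $|\langle\tilde\Theta,\bar\Theta(I-P)\rangle_n|\le\kappa\sqrt\varepsilon$. Therefore
\[
\|\Theta\|_n^2\ge\|\tilde\Theta P\|_n^2\ge2\langle\tilde\Theta P,\bar\Theta\rangle_n-\|\bar\Theta\|_n^2\ge j_{l,\tau}(\bar Q)-\kappa\sqrt\varepsilon-o(1)\,.
\]
Sum over $\tau\le t$ and use \eqref{eq:budget}. Taking limit points of $\bar Q$, first as $n\to\infty$ and then as $\varepsilon\to0$, we obtain a polynomial $Q^{(t)}$ with $\sum_{\tau\le t}j_{l,\tau}(Q^{(t)})\le c_l$ for all $l$.

\emph{Step 3: the limit.} By \eqref{eq:inverse}, each coefficient of $Q^{(t)}$ stays bounded as $t\to\infty$. A diagonal subsequence converges coefficientwise to a series $Q$ with $\sum_\tau j_{l,\tau}(Q)\le c_l$ for all $l$. Thus $Z_0\in\HH$, and $Q\in\HH$ by \eqref{eq:inverse}.

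If $S_0$ were zero, regularity would force the responses of $x$ and $u$ to $v$ to vanish, contradicting $E\ne0$. Also $[N]_1=M(D+B[K]_0H)\ne0$, where $K$ is the controller given by $Q$, because the second factor has full row rank. Nonzero elements of $\HH$ are nonzero a.e., so \eqref{eq:parseval} forces $\|T\|<1$ a.e. It then gives $J_l(Q)\le c_l$ for all $l$, and hence $J^\star\le c_0$.
\end{proof}

\begin{lemma}
\label{le:density}
Let the agent be QD and Problem~2 strictly feasible. For every $\varepsilon>0$ there is a polynomial $Q$ with $\max_{|\zeta|\le1}\|T\|<1$, $J_0(Q)<J^\star+\varepsilon$ and $J_l(Q)<c_l$ for $l\ge1$.
\end{lemma}
\begin{proof}
Take a feasible $Q\in\HH$ with $J_0(Q)<J^\star+\varepsilon$ and move it slightly towards $Q^\circ$. By convexity all inequalities become strict, and $\|T\|\le\theta<1$ a.e., hence throughout the disc. The function $S_l\otimes N$ lies in the Hardy space $\mathcal H_1$ and is square integrable on the circle, so it lies in $\HH$.

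Let $Q_r(\zeta)=Q(r\zeta)$. The fixed terms of \eqref{eq:youla} are Lipschitz on the closed disc, and $\|Q(\zeta)\|=O((1-|\zeta|)^{-1/2})$. The four maps computed from $Q_r$ therefore differ from $Z_l(r\zeta)$, $S_l(r\zeta)$, $N(r\zeta)$ and $T(r\zeta)$ by $O(\sqrt{1-r})$, uniformly on the circle. As $r\to1$, the new $Z_l$ and $S_l\otimes N$ converge in mean square to the old ones. The new $T$ converges a.e.\ and has norm at most $\theta+o(1)$. Hence $J_l(Q_r)\to J_l(Q)$. Finally, $Q_r$ is a uniform limit of its Taylor polynomials on the closed disc.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
Lemma~\ref{le:lower} gives (b) and the lower bound in (a). Let all agents use the polynomial of Lemma~\ref{le:density}. There are $\theta<1<R$ such that the maps \eqref{eq:youla} are holomorphic, with $\|T\|\le\theta$, on a neighbourhood of $|\zeta|\le R$.

We use two published results. Almost surely, the operator norm of any fixed noncommutative polynomial in independent $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries converges to the norm of the same polynomial in a free circular family \cite{Sch}. If the polynomial is homogeneous of degree $k$ and contains no adjoints, the latter norm is at most $\kappa_0(k+1)$ times the Euclidean norm of its coefficients, where $\kappa_0$ is an absolute constant \cite{KS}. For fixed $k$ the convergence is uniform over bounded sets of coefficients, since these are seminorms on a finite dimensional space.

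Regard $W$ as a $d\times d'$ array of such $n\times n$ matrices. Then $(\mathbf TW)^k$ is a $d'\times d'$ array of homogeneous polynomials of degree $k$, each with coefficient norm at most $\theta^k$. Fix $k$ with $d'\kappa_0(k+1)\theta^k<1/2$. Almost surely, for large $n$, we have $\|(\mathbf TW)^k\|_\op\le1/2$ on $|\zeta|\le R$. Thus $(I-\mathbf TW)^{-1}$ is holomorphic there and bounded uniformly in $n$.

The network is therefore stable, and $\|[\Phi_l]_t\|_\op=O(R^{-t})$ uniformly in large $n$. By Lemma~\ref{le:words}(b), the squared norm of the $i$-th block row of $[\Phi_l]_t$ tends to $j_{l,t}(Q)$ uniformly in $i$. Summing over $t$ and using \eqref{eq:parseval}, we get $\max_i|J_{l,i}-J_l(Q)|\to0$ for each $l$. This proves (a).
\end{proof}

\section{Application to Platooning}
\label{se:platoon}

We return to the vehicle model and the information structure of \cite{FK}. Each vehicle is a point mass $m$ driven by a force and sampled with period $\tau$. Its state consists of the deviations of position and velocity from a nominal motion. It measures its distance to the predecessor and its own velocity. In the notation of \eqref{eq:agent},
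\[
A=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\quad B=\frac1m\begin{bmatrix}\tau^2/2\\ \tau\end{bmatrix},\quad C=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\quad F=\begin{bmatrix}1\\0\end{bmatrix},\quad M=\begin{bmatrix}1&0\end{bmatrix},\quad E=0\,.
\]
We let $D$ have full row rank and $H$ be arbitrary. The leader has $v_1=0$, and $v_i=s_{i-1}$ for $i\ge2$. The first constrained output is the spacing error $z^1=v-s$. The other outputs, for instance the force, are arbitrary.

\subsection{An exact convex formulation}

Every stabilizing controller has $T(1)=1$, so the platoon lies on the boundary of the setting of Theorem~\ref{th:char}. Problem~2 allows this.

\begin{theorem}
\label{th:platoon}
Let all vehicles use the same rational controller. It stabilizes the platoons of all lengths and satisfies $J_{l,i}\le c_l$ for all $i$ and $l\ge1$ if and only if its parameter $Q$ lies in $\RH$ and is feasible for Problem~2, which is convex. The cost per vehicle then increases to $J_0(Q)$ with the length. If some such $Q$ has finite cost and satisfies the constraints strictly, the infimum of $J_0$ over these controllers equals its infimum over feasible polynomials $Q$.
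\end{theorem}
\begin{proof}
The force is scalar, so the agent is QD. A finite platoon is a cascade, so it is stable if and only if $Q\in\RH$. In that case
\[
J_{l,i}=\oint\Big(\|Z_l\|^2+\|S_l\|^2\|N\|^2\sum_{k=0}^{i-2}|T|^{2k}\Big)\,,
\]
which increases with $i$ to the right side of \eqref{eq:parseval}.

We have $S_1=1-T\not\equiv0$, and we claim that $N\not\equiv0$. Otherwise the position stays zero after any impulse $w_0$. The velocity then alternates in sign with constant magnitude from time $1$ on, so stability forces it to be zero. This gives $D+B[K]_0H=0$, which is impossible because $D$ has rank two. Hence $\sup_iJ_{1,i}<\infty$ forces $|T|<1$ a.e., and whenever $|T|<1$ a.e.\ we have $\sup_iJ_{l,i}=J_l(Q)$. This proves the first two claims.

For the last claim, convexity lets us start from a nearly optimal $Q\in\RH$ that satisfies the constraints strictly. The function $1-|T|^2$ has finitely many zeros on the circle, all of finite order. So there is a nonzero real polynomial $\pi$, with all its zeros on the circle, such that $|\pi|\le1-|T|^2$ there. By Hermite interpolation, $Q=Q'+\pi Q''$ with $Q'$ a polynomial and $Q''\in\RH$. Replace $Q''$ by its Taylor polynomials. Then $Z_l$, $S_lN$ and $T$ change by $o(1)\cdot(1-|T|^2)$ uniformly on the circle, so $|T|<1$ a.e.\ is preserved and every $J_l$ converges.
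\end{proof}

Under this strictness assumption, the optimal cost is thus the limit of finite dimensional convex programs, each of which returns a strictly decentralized controller. Their integrands are semidefinite representable. Indeed $\Gamma=TZ_l-S_lN$ is affine in $Q$: its quadratic terms cancel because $\alpha$ and $Q\beta$ are scalars. Stack the entries of $Z_l$ and $\Gamma$ into columns $\mathbf z$ and $\boldsymbol\gamma$. For $|T|<1$, a Schur complement shows that the integrand of \eqref{eq:J} is the least trace of a matrix $\Sigma$ with
\[
\begin{bmatrix}\Sigma&\mathbf z&\boldsymbol\gamma\\ \mathbf z^*&1&T\\ \boldsymbol\gamma^*&\bar T&1\end{bmatrix}\succeq0\,.
\]
The integrand is a convex function of the entries and the $2\times2$ minors of \eqref{eq:youla}, that is, polyconvex in the sense of \cite{Bal}.

The theorem is not vacuous. In units with $\tau=m=1$, the static controller $K=[\,\frac14\ \ {-1}\,]$ is stabilizing and gives $T=L/(1+L)$ with $L=\zeta(1+\zeta)/(8(1-\zeta))$. On the circle $\re L\ge-1/4$, so $1-|T|^2\ge|1-T|^2/2$. For spacing, velocity and force, $S_l$ is a polynomial multiple of $1-T$. All three functionals are therefore finite.

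\subsection{Comparison with the bounds based on QI}

Over an infinite horizon, no sparsity preserving subspace in the sense of \cite{FK} yields a time-invariant controller that stabilizes two or more vehicles. To see this, let $G$ be the plant from all forces to all measurements. Suppose that $\mathbf K_\lambda=(I+\lambda\mathbf PG)^{-1}\lambda\mathbf P$ is block diagonal for all real $\lambda$. Then so is each $(\mathbf PG)^k\mathbf P$, and hence so is $\mathbf K_1G\mathbf K_1$. Its $(2,1)$ block vanishes only if the leader applies no feedback or the second vehicle ignores its spacing. Neither choice is stabilizing.

The lower bound of \cite{FK} is obtained by passing measurements down the string to restore QI. Its error can now be computed in a first order example. Let
\begin{equation}
\label{eq:example}
s=\zeta(u+w)\,,\qquad y=v\,,\qquad z^0=\Lambda\,(v-\zeta u)\,,\qquad\Lambda,\Lambda^{-1}\in\RH\,,
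\end{equation}
with no constraints. Here $s$ is a velocity, and $z^0$ is a filtered difference between the velocity of the predecessor and the commanded one.

\begin{proposition}
\label{pr:example}
For the infinite string of agents \eqref{eq:example}, the infimum of Problem~1 is $J^\star=\big(\oint|\Lambda|\big)^2$. If vehicle $i$ also receives each $y_{i-k}$ with delay $k$, which restores QI, the optimal cost of translation invariant controllers is
\[
J_{\mathrm{QI}}=\sum_{t\ge0}\frac{[\Lambda]_t^2}{t+1}\,.
\]
\end{proposition}
\begin{proof}
We have $T=\zeta Q$, $N=\zeta$, $Z_0=0$ and $S_0=\Lambda(1-T)$. The function $Y=(1+T)/(1-T)$ has $Y(0)=1$ and $\re Y=(1-|T|^2)/|1-T|^2>0$, so $\oint\re Y\le1$ by Fatou's lemma. By the Cauchy--Schwarz inequality,
\[
J_0(Q)=\oint\frac{|\Lambda|^2}{\re Y}\ge\Big(\oint|\Lambda|\Big)^2\,,
\]
with equality exactly when $\re Y=|\Lambda|/\oint|\Lambda|$. This density is positive, even and real analytic. Its Herglotz integral $Y$ gives a function $T$ with real coefficients that is holomorphic near the closed disc and has $|T|<1$ there. The Taylor polynomials of $T$ are eventually admissible and approach the bound.

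Under the QI structure, the response $\sigma_k$ of $s_{i+k}$ to $w_i$ is $\sigma_0=\zeta$ for $k=0$, and an arbitrary stable multiple of $\zeta^{k+1}$ for $k\ge1$. The cost is $\sum_{k\ge1}\oint|\Lambda\sigma_{k-1}-\Lambda\sigma_k|^2$. The coefficient $[\Lambda\sigma_k]_{t+1}$ equals $[\Lambda]_t$ at $k=0$, is free for $1\le k\le t$, and vanishes for $k>t$. The sum of its squared increments is least when the first $t+1$ increments are equal, which gives $[\Lambda]_t^2/(t+1)$.
\end{proof}

The bound $J_{\mathrm{QI}}\le J^\star$ is here Carleman's form of the isoperimetric inequality \cite{Car}. For $\Lambda=(1-\lambda\zeta)^{-2}$ with $0<\lambda<1$, both sides equal $(1-\lambda^2)^{-2}$ and communication has no value. For $\Lambda=(1-\lambda\zeta)^{-1}$ and $\lambda\to1$,
\[
J_{\mathrm{QI}}\sim\log\frac1{1-\lambda}\,,\qquad J^\star\sim\frac1{\pi^2}\log^2\frac1{1-\lambda}\,,
\]
so the ratio is unbounded. In this case $|\Lambda|^2$ has simple poles and is not the square of a rational function. The optimal $Y$ is therefore irrational, and no controller of finite order attains $J^\star$.

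\section{Conclusions}

We showed that decentralized $\HH$ design can be exactly convex although QI fails, because the amplification in a large directed network compensates for the second order interaction between controllers. For QD agents and identical controllers, we characterized the networks with scalar coupling and convex stability region on which this happens. The same mechanism gives an exact formulation for predecessor-following platoons of unbounded length. On Gaussian networks of regular QD agents with strictly feasible constraints, the convex program is asymptotically optimal among all decentralized linear time-invariant controllers.

On strings and lattices we have not compared identical controllers with heterogeneous ones, and none of our results covers time-varying or nonlinear controllers. It also remains open whether a similar convexity holds for the polytopic disturbances of \cite{FK}.

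\section*{Appendix: The Local Youla Parametrization}

Choose $K_\circ$ and $L_\circ$ such that $A+BK_\circ$ and $A+L_\circ C$ are Schur stable, and let
\[
\hat x_{k+1}=A\hat x_k+Bu_k-L_\circ(y_k-C\hat x_k)\,,\qquad u=K_\circ\hat x+Q\,(y-C\hat x)\,.
\]
Since $\hat x_k$ depends only on the past, this defines a bijection between formal power series $Q$ and $K$. The stabilizing rational controllers correspond to $Q\in\RH$ \cite{ZDG}. With
\[
\mathcal X=\zeta\big(I-\zeta(A+BK_\circ)\big)^{-1}B\,,\qquad\mathcal Y=\zeta C\big(I-\zeta(A+L_\circ C)\big)^{-1}\,,
\]
the factors in \eqref{eq:youla} are
\begin{equation}
\label{eq:factors}
a_l=\begin{bmatrix}U_l&V_l\end{bmatrix}\begin{bmatrix}\mathcal X\\I+K_\circ\mathcal X\end{bmatrix},\quad\alpha=M\mathcal X\,,\quad
\begin{bmatrix}b&\beta\end{bmatrix}=\begin{bmatrix}\mathcal Y&I+\mathcal YL_\circ\end{bmatrix}\begin{bmatrix}D&E\\H&F\end{bmatrix}.
\end{equation}
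For a regular agent, let $+$ denote the pseudoinverse and put $a^\dagger=[\,-K_\circ\ \ I\,][\,U_0\ \ V_0\,]^+$. Then $a^\dagger a_0=I$. For noisy output feedback put
\[
\nu=0\,,\qquad b^\dagger=\begin{bmatrix}D\\H\end{bmatrix}^+\begin{bmatrix}-L_\circ\\I\end{bmatrix}.
\]
For local state feedback choose $L_\circ=-A$, so that $b=\zeta D$ and $\beta=\zeta E$, and put $\nu=1$ and $b^\dagger=D^+$. In both cases $bb^\dagger=\zeta^\nu I$, which gives \eqref{eq:inverse}.

\end{document}
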